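# Constrained Best Approximation in Several Variables: When Does a Support Set Suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an interval, the best approximation from the positive, increasing, or convex functions satisfying finitely many interpolation conditions is a projection onto a subcone described by a support set. We study this principle in $L_2(D)$, where $D\subset\mathbb R^n$ is bounded, open, and convex. For shapes defined by homogeneous second-order inequalities with constant positive semidefinite coefficients, it holds for all interpolation problems if and only if the system reduces to one inequality. Otherwise it fails even when the subcone may take account of all flat pieces and all null directions of the Hessian. For convex functions of $n\ge2$ variables the failure persists in every Sobolev space $H^s(D)$, $s\ge0$, and in $L_2(D)$ the solution set of $n+3$ conditions can be congruent to any finite-dimensional convex body. Subcones are identified for monotone functions and for differentiable convex interpolation of scattered data.

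## 1. Introduction

This paper takes up the theory of shape-preserving interpolation developed by Chui, Deutsch, and Ward [6, 7]. A shape is encoded by a closed convex cone $C$ in a Hilbert space $X$, the interpolation conditions by a bounded linear map $A:X\to\mathbb R^m$, and one seeks the solution $P_K(f)$ of

$$\min\{\|f-u\| \mid u\in K\},\qquad K=C\cap A^{-1}(d).$$

By [7], for every $d\in AC$ the solution is $P_{C_F}(f+A^*\alpha)$ for some $\alpha\in\mathbb R^m$. Here $C_F=C\cap A^{-1}(F)$, and $F$ is the smallest face of $AC$ containing $d$. The formula is useful to the extent that the subcone can be recognized. For the positive, increasing, and convex functions on an interval, the main results of [7] say that a set $\Omega$ is enough: one projects onto those $u\in C$ for which $u$, $u'$, or $u''$, respectively, is carried by $\Omega$.

Our first aim is to decide when functions of several variables can be treated in the same way. Throughout, $D\subset\mathbb R^n$ is bounded, open, and convex. Let $\mathcal B$ be a family of positive semidefinite matrices, not all zero, and put

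$$L_B=\sum_{i,j} B_{ij}\partial_i\partial_j,\qquad C(\mathcal B)=\{u\in L_2(D)\mid L_Bu\ge0\text{ for all }B\in\mathcal B\},$$

with derivatives taken as distributions. These are exactly the homogeneous second-order linear inequalities with constant coefficients that all convex functions satisfy. We prove that *a support set suffices for all $A$ and $d$ if and only if $\mathcal B$ spans a line*. Thus it suffices for subharmonic functions in every dimension. It does not suffice for convex or separately convex functions of two or more variables, or for plurisubharmonic functions of two or more complex variables. In these cases the projection formula itself fails, for a minimum norm interpolant under three conditions, with every subcone described by supports, flat pieces, or null directions of the Hessian.

Our second aim is to measure the extent of the failure for convex functions. We show that every finite-dimensional convex body is congruent to the set of convex functions on a square that satisfy five linear conditions. Up to affine homeomorphism, every compact convex subset of Hilbert space occurs. Moreover, all the functions in the set can be taken piecewise linear with the same creases.

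The support description goes back to [15] for the positive cone, and $N$-convex functions of one variable are treated in [10]. The abstract formula was extended to arbitrary closed convex sets in [9]. Facial reduction is due to Borwein and Wolkowicz [2], and Lewis [12] adapted it to vector lattices. The cones $C(\mathcal B)$ do not make $L_2(D)$ a vector lattice, and we know of no earlier determination of their subcones $C_F$ for $n\ge2$.

Several other lines of work are related. Flat pieces of convex functions play the part of a support in martingale transport [8]. The abundance of extreme convex functions in two variables was discovered in [11, 4]. The prototype of a convex set with universal faces is the Poulsen simplex [13]. Our construction uses Maxwell's correspondence [14] between piecewise linear functions and plane networks in equilibrium. Finite networks that carry only prescribed loads are designed in [16, 3], and a universality theorem for stressed graphs with movable vertices appears in [17]. Here a fixed infinite network encodes an arbitrary countable system of inequalities, and any two independent inequalities $L_Bu\ge0$ are shown to force its equilibrium.

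Section 2 treats monotone functions and a single second-order inequality. Section 3 constructs the networks and proves the universality result (Theorem 3.4). Section 4 contains the dichotomy (Theorem 4.2), the failure for smooth convex functions (Theorem 4.3), and a positive result for scattered data (Theorem 4.4). Systems of mixed or higher order are not considered.

## 2. Best Approximation from the Monotone and Subharmonic Cones

We assume that $d\in AC$, and write ri for relative interior. The following result is from [7, Theorems 2.3 and 2.6, Lemma 2.5].

**Theorem 2.1.** *Let $C'$ be a closed convex cone with $K=C'\cap A^{-1}(d)$ and $d\in\operatorname{ri}AC'$. For each $f\in X$ the equation $AP_{C'}(f+A^*\alpha)=d$ has a solution $\alpha$, and for every solution*

$$P_K(f)=P_{C'}(f+A^*\alpha).\tag{2.1.1}$$

*The cone $C'=C_F$ satisfies these hypotheses.*

We also need facial reduction [2] in the following form.

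**Lemma 2.2.** *There are $g_1,\dots,g_l$ in the range of $A^*$, with $0\le l\le m$, such that the cones $C_0=C$ and $C_i=C_{i-1}\cap g_i^\perp$ satisfy $\langle g_i,\cdot\rangle\ge0$ on $C_{i-1}$ and $C_l=C_F$. Each $C_i$ is a closed face of $C$.*

*Proof.* If $d\notin\operatorname{ri}AC_{i-1}$, choose $\alpha\perp d$ that is nonnegative, and not identically zero, on $AC_{i-1}$. Put $g_i=A^*\alpha$. Then $AC_i$ is a face of $AC$ that contains $d$ and has smaller dimension than $AC_{i-1}$, and $C_i=C\cap A^{-1}(AC_i)$. The process ends at a face having $d$ in its relative interior. That face is $F$. ∎

### Example (The Cone of Monotone Functions)

Let $V\subset\mathbb R^n$ and $C=\{u\in L_2(D)\mid\partial_vu\ge0\text{ for all }v\in V\}$. In one variable the subcone consists of functions that are constant on certain intervals. In general the intervals are replaced by a $\sigma$-algebra.

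**Proposition 2.3.** *Let $\Sigma$ be generated by the measurable sets $U$ with $\chi_U\in C$ and $\int_Ug_i=0$ for $1\le i\le l$. Then $C_F$ consists of the $\Sigma$-measurable members of $C$.*

*Proof.* Membership in $C$ means that, for all $s>0$ and $v\in V$, we have $u(p+sv)\ge u(p)$ for almost every $p$ at which both sides are defined. Hence $C$ is stable under maxima, minima, and composition with increasing Lipschitz functions.

The generating sets are those with $\chi_U\in C_F$. Let $u\in C_F$, $c\in\mathbb R$, and $h_j=\min\{(u-c)_+,1/j\}$. Both $h_j$ and $u-h_j$ lie in $C$, so $jh_j$ lies in the face $C_F$. In the limit $\chi_{\{u>c\}}\in C_F$. Thus $u$ is $\Sigma$-measurable.

Conversely, $D$ is a generating set since $\pm1\in C$. The generating sets are closed under intersection, since $\chi_{U\cap U'}+\chi_{U\cup U'}=\chi_U+\chi_{U'}$. By the $\pi$–$\lambda$ theorem, $\int_Ug_i=0$ for all $U\in\Sigma$. So every $\Sigma$-measurable member of $C$ is orthogonal to all the $g_i$. ∎

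### Example (The Cone of Subharmonic Functions)

Let $L=L_B$ for a single nonzero positive semidefinite $B$, possibly singular, and let $C=\{u\in L_2(D)\mid Lu\ge0\}$. For $u\in C$, the distribution $\mu_u=Lu$ is a Radon measure. For a Borel set $\Omega\subset D$ put

$$C_\Omega=\{u\in C\mid\mu_u(D\setminus\Omega)=0\}.$$

The next proof combines local majorants with Hardy's inequality, a device known from the study of positive cones in Sobolev spaces (cf. [1]).

**Lemma 2.4.** *There is a constant $c$ such that*

$$\int|\varphi|\,d\mu_u\le c\,\|u\|\,\|L\varphi\|\qquad(u\in C,\ \varphi\in C_c^\infty(D)).\tag{2.4.1}$$

*Proof.* After a linear change of variables, $L$ is the Laplacian in the first $r$ coordinates. It suffices to treat smooth $u$ and $r=n$, with a constant depending only on $r$. Indeed, the general case follows by mollifying $u$ on a slightly smaller convex domain, applying the estimate on each $r$-dimensional slice, and using the Cauchy–Schwarz inequality.

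Let $U$ be a unit ball and $2U$ its concentric double. Suppose that $u$ is smooth and subharmonic on $2U$, and that $\varphi\in H^2(U)$. Extend $\varphi$ boundedly to $\varphi_1\in H^2(\mathbb R^r)$ and put

$$\psi=(1-\Delta)^{-1}|(1-\Delta)\varphi_1|.$$

The kernel of $(1-\Delta)^{-1}$ is positive, so $\psi\ge|\varphi_1|$. Also $\|\psi\|_{H^2}\le c\|\varphi\|_{H^2(U)}$. With a fixed nonnegative $\eta\in C_c^\infty(2U)$ equal to 1 on $U$,

$$\int_U|\varphi|\Delta u\le\int\eta\psi\,\Delta u=\int u\,\Delta(\eta\psi)\le c\|u\|_{L_2(2U)}\|\varphi\|_{H^2(U)}.$$

Let $\delta$ be the distance to $\partial D$. Take a Whitney cover of $D$ by balls with centers $p_j$ and radii $\delta(p_j)/4$, whose doubles have bounded overlap. Rescaling the last estimate and summing gives

$$\int_D|\varphi|\Delta u\le c\|u\|\bigl(\|\delta^{-2}\varphi\|+\|\delta^{-1}\nabla\varphi\|+\|\nabla^2\varphi\|\bigr).\tag{2.4.2}$$

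Since $\delta$ is concave and $|\nabla\delta|=1$ a.e., we have $\operatorname{div}(\delta^{1-s}\nabla\delta)\le(1-s)\delta^{-s}$. Testing with $\varphi^2$ yields, for $s>1$,

$$(s-1)\|\delta^{-s/2}\varphi\|\le2\|\delta^{1-s/2}\nabla\varphi\|.$$

Apply this with $s=4$ to $\varphi$ and with $s=2$ to its first derivatives. The bracket in (2.4.2) is then at most $c\|\nabla^2\varphi\|=c\|\Delta\varphi\|$. ∎

The lemma has two consequences. First, if $u\in C$ and $0\le\nu\le\mu_u$, the functional $L\varphi\mapsto\int\varphi\,d\nu$ is well defined and bounded. By the Riesz theorem,

$$\nu=\mu_v\quad\text{for some }v\in C.\tag{2.4.3}$$

Second, let $g$ be orthogonal to $\ker L\subset L_2(D)$. Then $g$ lies in the closure of $LC_c^\infty(D)$, and we may choose test functions $\varphi_j$ with $\sum\|L\varphi_j-g\|<\infty$. Define the *potential* $\hat g$ as $\lim\varphi_j$ where a finite limit exists, and as 0 elsewhere. By (2.4.1), for every $u\in C$ the sequence converges $\mu_u$-a.e. and in $L_1(\mu_u)$. Therefore

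$$\langle g,u\rangle=\int\hat g\,d\mu_u\qquad(u\in C).\tag{2.4.4}$$

**Theorem 2.5.** *Let $C=\{u\in L_2(D)\mid Lu\ge0\}$ as above. For every $A$ and $d\in AC$ we have $C_F=C_\Omega$, where*

$$\Omega=\{p\in D\mid\hat g_1(p)=\dots=\hat g_l(p)=0\}.$$

*In particular, (2.1.1) holds with $C'=C_\Omega$.*

*Proof.* Each face $C_{i-1}$ contains the subspace $\ker L$. Hence $g_i\perp\ker L$, and $\hat g_i$ is defined. We have $C_0=C_D$. Suppose that $C_{i-1}=C_U$, and let $u\in C_U$. By (2.4.3), the restriction of $\mu_u$ to $\{\hat g_i<0\}$ is $\mu_v$ for some $v\in C_U$. Since $\langle g_i,v\rangle\ge0$, (2.4.4) forces $\mu_v=0$. Thus $\hat g_i\ge0$ holds $\mu_u$-a.e., and $\langle g_i,u\rangle=0$ exactly when $\mu_u$ is carried by $\{\hat g_i=0\}$. So $C_i=C_{U\cap\{\hat g_i=0\}}$, and induction completes the proof. ∎

## 3. Interpolation from the Cone of Convex Functions

In several variables a convex function can degenerate in some directions and not in others. A fair analogue of $C_\Omega$ should be allowed to use this information.

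**Definition 3.1.** Convex functions $u,v$ on $D$ are *alike* if

1. they are affine on the same segments, and
2. for every bounded Borel field $M$ of positive semidefinite matrices, $\int\operatorname{tr}(M\,d\nabla^2u)=0$ if and only if $\int\operatorname{tr}(M\,d\nabla^2v)=0$.

A subset of a function space $X$ is *of support type* if, of any two alike convex members of $X$, it contains both or neither.

For instance, one may require the functions to be affine on prescribed convex sets. One may also turn shape inequalities into equations on prescribed sets, in directions that vary from point to point. Every subcone obtained by such requirements is of support type.

### Example (Polynomial Moments)

Even for classical data, $C_F$ need not be of support type. Let $C$ be the cone of convex functions in $L_2((-1,1)^2)$, and let $A$ record all moments up to a fixed degree of at least 14. Put

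$$\gamma_1=-\tfrac12-\tfrac14y^2,\qquad\gamma_2=\tfrac12+\tfrac14(y^2-y^4),\qquad h_i=(x-\gamma_i(y))_+.$$

The functions $k=h_1+h_2=\max\{0,\ x-\gamma_1,\ 2x+y^4/4\}$ and $k+h_1$ are convex and alike. Let $d=Ak$. We show that $k+h_1\notin C_F$. Since $d\in\operatorname{ri}AC_F$, a recorded moment that is nonnegative on $C_F$ and zero at $k$ vanishes on $C_F$.

Let $\varphi=(1-x^2)^2(x-\gamma_1)^2(x-\gamma_2)^2$. The moment $\langle u,\varphi_{xx}\rangle=\int\varphi\,du_{xx}$ shows that each $u\in C_F$ has $u_{xx}=0$ off the two curves. By convexity $u_{xy}=0$ there too, so

$$u=w(y)+sx+t_1h_1+t_2h_2,\qquad w\text{ convex}.$$

Omitting one of the last two factors of $\varphi$ shows that $t_1$ and $t_2$ are recorded moments on $C_F$. Testing with $\partial_y^2(1-y^2)^2$ then shows that $\int(1-y^2)^2\,dw'$ is one as well, so $w$ is affine. Now convexity near $y=0$, to the right of both curves, gives $t_1-t_2\ge0$. Hence $t_1=t_2$ throughout $C_F$, which excludes $k+h_1$.

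This example does not rule out (2.1.1) for a larger cone. For that, and for universality, we need a general construction.

### The Networks

Given a matrix $(a_{ji})_{j,i\ge1}$ with finitely many nonzero entries in each row, put

$$\mathcal T=\Bigl\{t\in[0,\infty)^{\mathbb N}\Bigm|\sum_ia_{ji}t_i=0\text{ for all }j\Bigr\}.$$

Call the matrix *admissible* if

* each row and each column has finitely many nonzero entries, and at least one;
* in each row the positive entries precede the negative ones;
* $\mathcal T\ne\{0\}$, and every nonzero $t\in\mathcal T$ is summable and has all coordinates positive.

Multiplying rows by positive numbers affects neither admissibility nor $\mathcal T$.

**Lemma 3.2.** *Let $S\subset[1,2]^{\mathbb N}$ be nonempty, compact, and convex, and let $0<\varepsilon_i\le2^{-i}$. There are an admissible matrix and continuous affine functions $t_i:S\to(0,\varepsilon_i]$ such that*

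$$\mathcal T=\{r\,t(s)\mid r\ge0,\ s\in S\}.$$

*Each of the functions $1,s_1,s_2,\dots$ is a positive multiple of some $t_i$.*

*Proof.* By strict separation and the Lindelöf property, $S$ is the solution set in $\mathbb R^{\mathbb N}$ of a sequence of affine inequalities, each involving finitely many coordinates and holding strictly on $S$. Include $3-s_i\ge0$ for all $i$. Homogenize these to $b_l(q)\ge0$, where $q=(q_0,q_1,\dots)$. The nonnegative solutions are exactly the vectors $r(1,s)$ with $r\ge0$ and $s\in S$. Write $b_l=b_l^+-b_l^-$ according to the signs of the coefficients.

We list nonnegative unknowns in stages. At stage $l$, append a fresh copy of each $q_i$ occurring in $b_l^+$, then one of each $q_i$ occurring in $b_l^-$, and then a slack variable $\omega_l$. Impose $b_l^+-b_l^--\omega_l=0$ on these unknowns. For consecutive copies of the same $q_i$, impose that the earlier minus the later is zero.

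Every unknown occurs in at least one and at most three equations, and the signs are ordered as required. The nonnegative solutions correspond to the vectors $r(1,s)$. For $r=1$ every unknown is a positive continuous affine function on $S$. Rescaling the unknowns gives the bounds $\varepsilon_i$. ∎

Let $n\ge2$, and write points as $(x,y,z)$ with $z\in\mathbb R^{n-2}$. Suppose that

$$(x,0,0)\in D\quad\text{for }0\le x<1,$$

and fix $b\ge1$ with $|y|<b$ on $D$. For $i\ge0$ put $c_i=1-2^{-i}$ and $\delta_i=2^{-i}/10$, so that $c_{i+1}-c_i=5\delta_i$.

Given an admissible matrix, let $j'$ and $j''$ be the first and last columns in which row $j$ is nonzero. Choose heights $y_j$ decreasing strictly to 0, and scale the rows, so that

$$[0,c_{j''+1}]\times[0,2y_j]\times\{0\}\subset D,\qquad b\sum_j|a_{ji}|\le\delta_i.\tag{3.2.1}$$

The scaling is possible because rows are finite. Define

$$\gamma_i(y)=c_i-\sum_ja_{ji}(y-y_j)_+,\qquad u_t=\sum_it_i\,(x-\gamma_i(y))_+\quad(t\in\mathcal T).\tag{3.2.2}$$

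For $|y|\le b$ we have $|\gamma_i-c_i|\le\delta_i$ and $|\gamma_i'|\le\delta_i$. Thus the *wires* $x=\gamma_i(y)$, $|y|\le b$, are disjoint, nearly vertical broken lines. The $j$th *bar* is the horizontal segment at height $y_j$ from wire $j'$ to wire $j''$.

The wires and bars form a plane graph $G$, with vertices where they meet. Since $j'\to\infty$, only finitely many edges meet $\{x\le x_0\}$ when $x_0<1$. We identify the plane with $\{z=0\}$; all vertices then lie in $D$. Put $Z=\overline G\times\mathbb R^{n-2}$.

Weights $w_e\ge0$ on the edges are *in equilibrium* if $\sum w_e\tau_e=0$ at each vertex, where the $\tau_e$ are the unit vectors along the edges leaving it. Write $\nu_e$ for a unit normal to $e\times\mathbb R^{n-2}$, and $\mathcal H_e$ for surface measure on this set.

**Lemma 3.3.** *The following hold.*

1. *The equilibrium weights are exactly those obtained from some $t\in\mathcal T$ by placing $t_i(1+\gamma_i'^2)^{1/2}$ on the edges of wire $i$, and $\sigma_{jr}(t)=\sum_{i\le r}a_{ji}t_i$ on the edge of bar $j$ between wires $r$ and $r+1$.*
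2. *With these weights, $\nabla^2u_t=\sum_ew_e\,\nu_e\otimes\nu_e\,\mathcal H_e$ in $D$.*
3. *The functions $u_t$, $t\in\mathcal T\setminus\{0\}$, are convex and pairwise alike.*

*Proof.* (1) Vertical equilibrium says that $w_e(1+\gamma_i'^2)^{-1/2}$ has a constant value $t_i\ge0$ along wire $i$. At height $y_j$ the slope $\gamma_i'$ drops by $a_{ji}$. Horizontal equilibrium therefore says that the weight on bar $j$ increases by $a_{ji}t_i$ on passing wire $i$. It must start and end at zero, which is the $j$th equation.

Conversely, let $0\ne t\in\mathcal T$. By the order of the signs, $\sigma_{jr}(t)$ is positive for $j'\le r<j''$ and zero for all other $r\ge0$. So every edge has positive weight.

(2) The Hessian of $(x-\gamma_i(y))_+$ has weight $(1+\gamma_i'^2)^{1/2}$ on wire $i$, and weight $a_{ji}$ on the half-line $y=y_j$, $x>\gamma_i(y_j)$. These measures have uniformly bounded variation on $D$. Multiply by $t_i$ and sum.

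(3) Convexity and condition 2 of Definition 3.1 follow from (2), since all weights are positive. Let $t,t'\in\mathcal T$ be nonzero. For $x_0<1$ and large $c$, both $cu_t-u_{t'}$ and $cu_{t'}-u_t$ are convex on $D\cap\{x<x_0\}$. Hence $u_t$ and $u_{t'}$ are affine on the same open segments in $\{x<1\}$. The equations defining $\mathcal T$ also give

$$u_t-\sum_it_i(x-c_i)=\sum_it_i(\gamma_i(y)-x)_+,$$

which vanishes exactly where $x\ge1$. So both functions are affine on $D\cap\{x\ge1\}$, and neither is affine on a segment that crosses $x=1$. ∎

We come to the main result of this section.

**Theorem 3.4.** *Let $n\ge2$, let $C$ be the cone of convex functions in $L_2(D)$, and let $S$ be a nonempty compact convex subset of a Hilbert space. There are $f_1,\dots,f_{n+3}\in C^\infty(\overline D)$ and $d\in\mathbb R^{n+3}$ such that*

$$K=\{u\in C\mid\langle u,f_i\rangle=d_i,\ 1\le i\le n+3\}$$

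*is affinely homeomorphic to $S$. The members of $K$ are pairwise alike, and are piecewise linear on compact subsets of $D$. If $S$ is finite-dimensional, $K$ can be made congruent to $S$.*

*Proof.* Choose affine coordinates with $0\in D$, $(1,0,0)\in\partial D$, and $D\subset\{x<1\}$. This only multiplies the norm by a constant. Embed $S$ affinely in $[1,2]^{\mathbb N}$, apply Lemma 3.2, and construct $G$.

Let $\varphi$ be a $C^\infty$-convergent sum of nonnegative members of $C_c^\infty(D\setminus Z)$ that is positive on $D\setminus Z$. For $u\in C$ we have $\langle u,\Delta\varphi\rangle=\int\varphi\,d\Delta u$. We claim that

$$C\cap(\Delta\varphi)^\perp=\{u_t+\ell\mid t\in\mathcal T,\ \ell\text{ affine}\}.\tag{3.4.1}$$

Lemma 3.3 gives the inclusion $\supset$. If $u$ belongs to the left side, then $\Delta u=0$ on $D\setminus Z$, so $u$ is locally affine there. As $G$ is locally finite in $\{x<1\}$, the function $u$ is locally piecewise linear. Across the convex set $(e\times\mathbb R^{n-2})\cap D$, its gradient jumps by a constant normal vector of length $w_e\ge0$. The jumps around a vertex add up to zero, and a rotation through a right angle turns this into the equilibrium condition. By Lemma 3.3, $\nabla^2u=\nabla^2u_t$ for some $t\in\mathcal T$. This proves (3.4.1).

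On this cone $t_i=\langle u,\partial_x^2\psi_i\rangle$ for a suitably normalized test function $\psi_i$ supported near $(c_i,0,0)$. Choose $i_0$ such that $t_{i_0}(s)$ is constant, and impose the following $n+3$ conditions:

* $u$ is orthogonal to the affine functions;
* $\langle u,\Delta\varphi\rangle=0$;
* $\langle u,\partial_x^2\psi_{i_0}\rangle$ equals the constant value of $t_{i_0}$.

Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. Then $K=\{\Pi u_{t(s)}\mid s\in S\}$. The map $s\mapsto\Pi u_{t(s)}$ is affine and injective, and it is continuous because $t_i\le2^{-i}$. This proves all but the last assertion.

Now let $1\le N=\dim S<\infty$. Let $\Gamma$ be the Gram matrix of the independent functions $\Pi(x-c_l)_+$, $1\le l\le N$. Fix an invertible $N\times N$ matrix $R_0$ with positive entries, and put $H=R_0^T\Gamma R_0$. Give $\mathbb R^N$ the inner product defined by $H$, and replace $S$ by a similar copy in $[1,2]^N$. Set the remaining coordinates equal to 1 and apply Lemma 3.2.

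Let $\lambda$ be large, and let $R$ range over a closed ball of matrices with positive entries about $R_0$. Place $N$ new unknowns $v_1,\dots,v_N$ before all the others, and add the rows

$$\lambda^{-2}v_l-\lambda^{-1}\sum_{k=1}^NR_{lk}q_k=0\qquad(1\le l\le N).$$

Here $q_k=rs_k$ is expressed as a positive multiple of an old unknown. The new matrix is admissible, and its new entries are $O(1/\lambda)$. The heights and the scaling of the old rows can therefore be fixed so that (3.2.1) holds for all $R$ and all large $\lambda$.

The first part of the proof applies to this network, and

$$\lambda^{-1}\Pi u_{t(s)}=\sum_{l\le N}(Rs)_l\,\Pi(x-\gamma_l)_++\lambda^{-1}\sum_{i>N}t_i(s)\,\Pi(x-\gamma_i)_+.$$

For $l\le N$ we have $\gamma_l=c_l+O(\lambda^{-2})$. The linear parts of the old functions $t_i$ are summable, because $S$ has interior in $\mathbb R^N$. So the linear part of the displayed map has Gram matrix $R^T\Gamma R+E_\lambda(R)$, where $E_\lambda$ is continuous and tends uniformly to 0 as $\lambda\to\infty$.

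The map $R\mapsto R^T\Gamma R$ into the symmetric matrices is a submersion at $R_0$. It has a continuous right inverse $\rho$, with values in our ball, on a closed ball $U$ about $H$. For large $\lambda$, the map $W\mapsto H-E_\lambda(\rho(W))$ sends $U$ into itself. By Brouwer's theorem it has a fixed point $W$. For $R=\rho(W)$ the Gram matrix is exactly $H$, so $K$ is similar to $S$. Multiplying $d$ by a positive constant gives congruence. ∎

*Remarks.* (i) Here $C_F$ is the cone (3.4.1). Modulo affine functions, the subcone of [7] can thus be the cone over any compact convex subset of Hilbert space.

(ii) The number $n+3$ cannot be lowered. If $K$ is nonempty and bounded, then $C\cap\ker A=\{0\}$, so $A$ is injective on the affine functions. With at most $n+2$ conditions, at most one remains after factoring these out, and it vanishes at no nonzero point of the quotient cone. Hence $K$ is either a point or a copy of an infinite-dimensional base of that cone.

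## 4. Best Interpolation under Several Inequalities

We first isolate the reason why the projection formula can fail. Let

$$Q=\{q\in\mathbb R^3\mid q_1,q_3\ge0,\ q_2^2\le q_1q_3\},$$

which is linearly isomorphic to the cone over a disk.

**Lemma 4.1.** *Let $C$ be a closed convex cone in $X$. Suppose that $g\in X$ and bounded linear maps $J:\mathbb R^3\to X$ and $\pi:X\to\mathbb R^3$ satisfy*

$$\pi J=I,\qquad JQ\subset C\cap g^\perp,\qquad\pi(C\cap g^\perp)\subset Q.\tag{4.1.1}$$

*Then there are $A:X\to\mathbb R^3$ and $d\in AC$ such that $P_K(0)\in JQ\setminus\{0\}$, and $P_K(0)\ne P_{C'}(A^*\alpha)$ for every $\alpha$ and every closed convex set $C'\supset JQ$.*

*Proof.* Let $h_1,h_2,h_3$ represent the components of $\pi$, and put $k=J(1,0,0)$. Impose

$$\langle u,g\rangle=0,\qquad\langle u,h_3\rangle=0,\qquad\langle u,k-h_2\rangle=\|k\|^2.$$

Then $k\in K$. For any $u\in K$, the vector $\pi u\in Q$ has third coordinate zero, hence second coordinate zero. So $\langle u,k\rangle=\|k\|^2$, and $k=P_K(0)$.

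Suppose that $k=P_{C'}(A^*\alpha)$. Then $\langle A^*\alpha-k,Jq-k\rangle\le0$ for all $q\in Q$. The choices $q=0$ and $q=(2,0,0)$ give $(\alpha_3-1)\|k\|^2=0$. The inequality becomes $\alpha_2q_3-q_2\le0$. This is false at $q=(1,-\varepsilon,\varepsilon^2)$ for small $\varepsilon>0$. ∎

For the cone $C(\mathcal B)$, let $C_\Omega$ consist of those members for which every measure $L_Bu$, $B\in\mathcal B$, is carried by $\Omega$. The following theorem is our principal result.

**Theorem 4.2.** *Let $D\subset\mathbb R^n$ be bounded, open, and convex. Let $\mathcal B$ be a family of positive semidefinite matrices, not all zero, and let $C=C(\mathcal B)\subset L_2(D)$. The following are equivalent.*

1. *$\mathcal B$ spans a one-dimensional space.*
2. *For every $m$, every $A:L_2(D)\to\mathbb R^m$, and every $d\in AC$, there is a Borel set $\Omega$ with $C_F=C_\Omega$.*
3. *For every $A:L_2(D)\to\mathbb R^3$ and $d\in AC$, the minimum norm interpolant equals $P_{C'}(A^*\alpha)$ for some $\alpha$ and some closed convex cone $C'$ of support type.*

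*Proof.* Theorem 2.5 gives (1) ⇒ (2). Since $C_\Omega$ is of support type, Theorem 2.1 gives (2) ⇒ (3). It remains to refute (3) when $\mathcal B$ contains independent matrices $B_1,B_2$.

Choose coordinates in which $B_1+B_2=I_r\oplus0$ and $B_1$ is diagonal. Two of the first $r$ diagonal entries of $B_1$ differ. Rotate the corresponding plane through $45^\circ$, and call its coordinates $x,y$. Then

$$L:=L_{B_1}+L_{B_2}=\partial_x^2+\partial_y^2+\Lambda,$$

and some linear combination of $L_{B_1},L_{B_2}$ has the form

$$L'=\partial_x\partial_y+\Lambda',$$

where $\Lambda,\Lambda'$ act only on $z$. For $u\in C$, both $Lu$ and $L'u$ are measures, and $|L'u|\le c\,Lu$.

After a translation and a dilation, $[0,1]\times\{0\}\times\{0\}\subset D$. Choose an open rectangle $W\supset[0,1]\times\{0\}$ and a test function $\zeta(z)\ge0$ of integral 1 with $W\times\operatorname{supp}\zeta\subset D$. (If $n=2$, omit $\zeta$.) Apply Lemma 3.2 to a disk, and construct $G$ with heights so small that all vertices lie in $W$. Choose $\varphi$ positive on $D\setminus Z$ as in the proof of Theorem 3.4, and put $g=L\varphi$.

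Let $u\in C\cap g^\perp$. Then $Lu$ and $L'u$ are carried by $Z$. Let $\mu$ and $\mu'$ be the measures on $W$ obtained by integrating them against $\zeta(z)$.

*Claim. On the part of each open edge $e$ in $W$, the measure $\mu$ is a constant $w_e\ge0$ times arc length. These weights are in equilibrium.*

Test the identity $L'(Lu)=L(L'u)$ with $\psi(x,y)\zeta(z)$. This gives

$$\int\psi_{xy}\,d\mu-\int\Delta\psi\,d\mu'=\int\psi\,d\rho\qquad(\psi\in C_c^\infty(W)).\tag{4.2.1}$$

Here $\rho$ collects the terms in which $\Lambda$ or $\Lambda'$ falls on $\zeta$. Like $\mu$ and $\mu'$, it is a Radon measure carried by $\overline G$.

Along an edge with unit tangent $\tau=(\tau_1,\tau_2)$, let $s$ be arc length and let $h$ be the coordinate in the direction $(-\tau_2,\tau_1)$. Let $\eta(s)$ be a test function on the open edge in $W$. We use functions $\psi$ cut off so as to meet no other part of $\overline G$.

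Taking $\psi=\eta(s)h^2/2$ near the edge gives $\mu'=-\tau_1\tau_2\,\mu$ on it. Taking $\psi=\eta(s)h$ gives

$$(\tau_1^2-\tau_2^2)\int\eta'\,d\mu=0.$$

No edge is inclined at $45^\circ$, so $\mu=w_e\,ds$ on the edge.

Now let $\psi$ be supported near a vertex $p$, and orient the edges away from $p$. We have the identity

$$\psi_{xy}+\tau_1\tau_2\Delta\psi=\partial_\tau(\tau_2\psi_x+\tau_1\psi_y).$$

Thus an edge $e$ contributes $-w_e(\tau_2\psi_x+\tau_1\psi_y)(p)$ to the left side of (4.2.1). Take $\psi=\ell\,\chi((\cdot-p)/\varepsilon)$, where $\ell$ is affine with $\ell(p)=0$, and $\chi$ is a cutoff equal to 1 near 0. Atoms of $\mu$ and $\mu'$ at $p$ contribute nothing, and the right side is $O(\varepsilon)$. As $\nabla\ell$ is arbitrary, $\sum w_e\tau_e=0$. The claim is proved.

By Lemma 3.3, the weights come from some $t\in\mathcal T$. Near $(c_i,0)$ the graph is a vertical segment, so

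$$t_i=\langle u,L(\psi_i\zeta)\rangle$$

for a fixed test function $\psi_i$ supported there with $\int\psi_i(c_i,y)\,dy=1$. For $u=u_t$ these functionals return $t$.

Since $S$ is a disk, $\mathcal T$ is linearly isomorphic to $Q$, by a map depending on finitely many coordinates $t_i$. Composing this map with the functionals above defines $\pi$. Its inverse, followed by $t\mapsto u_t$, extends linearly to a map $J$. Then (4.1.1) holds.

Take $A$ and $d$ from Lemma 4.1. A cone $C'$ as in (3) would contain $P_K(0)\in JQ\setminus\{0\}$. By Lemma 3.3(3) it would then contain $JQ$, contradicting Lemma 4.1. ∎

The last step used only that $C'$ contains the functions alike to $P_K(0)$. The counterexample therefore also applies to the closure of any cone of support type containing $K$, and to every larger closed convex cone.

For convex functions the obstruction does not depend on creases or on the choice of norm.

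**Theorem 4.3.** *Let $n\ge2$. Let $X$ be a Hilbert space that is continuously embedded in $L_1(D)$ and contains the restrictions of all functions in $C^\infty(\mathbb R^n)$, for example $H^s(D)$ with $s\ge0$. Let $C$ be its cone of convex functions. There are three interpolation conditions whose minimum norm interpolant is of class $C^\infty$, but is not $P_{C'}(A^*\alpha)$ for any $\alpha$ and any closed convex cone $C'$ of support type.*

*Proof.* Choose coordinates with $(x,0,0)\in D$ for $0\le x<1$. We smooth the network of a disk. Let $\theta_i$ be the convolution of $x_+$ with an even mollifier supported in $[-\delta_i,\delta_i]$. Choose $N_i\ge1$ that bounds the $C^i$ norm of $\theta_i(x-\gamma(y))$ on $[-i,i]^2$ whenever $\gamma(0)=c_i$ and $|\gamma^{(k)}|\le1$ for $1\le k\le i$. Apply Lemma 3.2 with $\varepsilon_i=2^{-i}/N_i$, and choose the heights $y_j$ as in (3.2.1).

Take disjoint closed intervals $I_j\subset(0,2y_j)$ centered at $y_j$. Let $\beta_j$ be an even mollification of $(y-y_j)_+$ that agrees with it off $I_j$. Put

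$$\tilde\gamma_i=c_i-\sum_ja_{ji}\beta_j,\qquad\tilde u_t=\sum_it_i\,\theta_i(x-\tilde\gamma_i(y))\quad(t\in\mathcal T).$$

Scale the rows so that (3.2.1) holds and $|\tilde\gamma_i^{(k)}|\le1$ for $1\le k\le i$. Then the series converges in $C^\infty(\mathbb R^n)$. In the variables $x,y$,

$$\nabla^2\tilde u_t=\sum_it_i\theta_i''\,(1,-\tilde\gamma_i')^{\otimes2}+\sum_j\beta_j''\Bigl(\sum_ia_{ji}t_i\theta_i'\Bigr)(0,1)^{\otimes2}.\tag{4.3.1}$$

In $D$, the factor $\theta_i'$ rises from 0 to 1 within the strip $|x-c_i|\le2\delta_i$, and these strips are disjoint. The inner sum is therefore a convex combination of two consecutive $\sigma_{jr}(t)$, with coefficients independent of $t$. Hence at each point of $D$ the Hessian is positive semidefinite, with the same kernel for all nonzero $t\in\mathcal T$. So these functions are convex and alike.

Consider all functions $\partial_v^2\psi$, with $v\in\mathbb R^n$ and $0\le\psi\in C_c^\infty(D)$, whose integrals against every $\tilde u_t$ vanish. Choose a uniformly dense sequence of them, and sum it with small positive coefficients. Let $g\in X$ represent integration against the sum. Then $\tilde u_t\in C\cap g^\perp$.

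Let $u\in C\cap g^\perp$. Every term of the sum is nonnegative on $u$, so all of them vanish. Consequently $\partial_v^2u=0$ on each open subset of $D$ on which all $\partial_v^2\tilde u_t$ vanish. By convexity,

$$\partial_v\nabla u=0\quad\text{on each such set.}\tag{4.3.2}$$

For $i\ge0$ put $\xi_i=c_i+3\delta_i$. By (4.3.1) and (4.3.2), $u_x$ has a constant value $p_i$ on $D\cap\{|x-\xi_i|<\delta_i\}$. Set $t_i(u)=p_i-p_{i-1}\ge0$. Averaging $u_x$ against fixed test functions extends each $t_i(\cdot)$ to a bounded functional on $X$, and $t_i(\tilde u_t)=t_i$.

We show that $t(u)\in\mathcal T$. Fix $j$. Choose $[y^-,y^+]\subset(0,2y_j)$ containing $I_j$ in its interior and meeting no other $I_k$. Consider the rectangle

$$[\xi_{j'-1},\xi_{j''}]\times[y^-,y^+]\times\{0\}\subset D.$$

The relations used below have constant coefficients and hold near compact pieces of its boundary. After mollifying, we may therefore assume that $u$ is smooth.

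Near the vertical sides (4.3.1) vanishes, so $u_y$ is constant on each of them. Near $[\xi_{i-1},\xi_i]\times\{y^\pm\}$, the matrix (4.3.1) annihilates $(\tilde\gamma_i'(y^\pm),1)$. Thus $u_{xy}=-\tilde\gamma_i'(y^\pm)u_{xx}$ there, and $u_y$ changes by $-\tilde\gamma_i'(y^\pm)t_i(u)$ along this piece. The total changes along the top and the bottom agree, so

$$0=\sum_{i=j'}^{j''}\bigl(\tilde\gamma_i'(y^-)-\tilde\gamma_i'(y^+)\bigr)t_i(u)=\sum_ia_{ji}t_i(u).$$

Hence $t(u)\in\mathcal T$. Define $\pi$ and $J$ as in Theorem 4.2, with $\tilde u_t$ in place of $u_t$, and apply Lemma 4.1 in the same way. ∎

### Example (Convex Interpolation of Scattered Data)

By Theorem 4.3, a description by flat pieces requires some restriction on the interpolation conditions. We end by giving one for point evaluations. Strictly convex data were treated by Carnicer [5]; here all data are allowed.

Let $X$ be a Hilbert space of functions on $D$ with continuous point evaluations. Assume that $X$ contains the restrictions of all functions in $C^\infty(\mathbb R^n)$, and that its convex members are differentiable.

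This covers $H^s(D)$ for $s>1+n/2$. It also covers $H^2(D)$ for $n=2$. Indeed, two distinct subgradients at a point force the oscillation of $\nabla u$ on almost every small circle about it to exceed a fixed positive number. Then $\int|\nabla^2u|^2\ge c\int_0^{r_0}dr/r=\infty$.

Let $C$ be the cone of convex members of $X$, and let $Au=(u(p_1),\dots,u(p_m))$ for distinct points $p_i\in D$. Fix $d\in\mathbb R^m$. For $I\subset\{1,\dots,m\}$ define the polyhedron

$$\mathcal A_I=\{\ell\text{ affine}\mid\ell(p_i)=d_i\text{ for }i\in I,\ \ \ell(p_j)\le d_j\text{ for all }j\}.$$

Starting from the partition into singletons, repeat the following step. If $\mathcal A_I$ is empty for some block $I$, report failure. Otherwise, if there are a block $I$ and an index $j\notin I$ with $\ell(p_j)=d_j$ for all $\ell\in\mathcal A_I$, merge $I$ with the block of $j$. If there is no such pair, stop. There are at most $m-1$ mergers, and every test is a linear program.

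**Theorem 4.4.** *Under these assumptions, $K$ is nonempty if and only if the procedure does not fail. In that case (2.1.1) holds with*

$$C'=\{u\in C\mid u\text{ is affine on }\operatorname{conv}\{p_i\mid i\in I\}\text{ for each final block }I\}.$$

*Proof.* Let $u\in K$. We claim that at each stage $u$ has a single tangent plane at the points of each block $I$. Such a plane belongs to $\mathcal A_I$. If it passes through $(p_j,d_j)$, it supports $u$ there, so by differentiability it is the tangent plane at $p_j$. Thus the claim survives every merger. It follows that the procedure does not fail, and that $K\subset C'$.

Conversely, suppose that the procedure stops without failure. By averaging, each $\mathcal A_I$ contains some $\ell_I$ with $\ell_I(p_j)<d_j$ for all $j\notin I$. Let $Y$ be the space of data that agree with an affine function on each block. Then $AC'\subset Y$ and $d\in Y$.

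For $d'\in Y$ near $d$, choose $\ell_I'$ near $\ell_I$ that interpolates $d'$ on $I$ and preserves the strict inequalities. The function $\max_I\ell_I'$ equals $\ell_I'$ on a neighborhood of the convex hull of block $I$. Its convolution with a narrow even mollifier lies in $C'$ and interpolates $d'$. Hence $d\in\operatorname{ri}AC'$. In particular $K\ne\emptyset$, and Theorem 2.1 applies. ∎
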